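\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PR}{\ensuremath{\mathsf{PR}}}
\newcommand{\wsPR}{\ensuremath{\mathsf{wsPR}}}
\newcommand{\INF}{\textsc{Inf}}
\newcommand{\FIN}{\textsc{Fin}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\after}[1]{\langle#1\rangle}
\newcommand{\dfn}{\textbf}
\renewcommand{\phi}{\varphi}

\title{High undecidability of asynchronous perfect recall\\
in two-agent next-step Epistemic Temporal Logic,\\
at the root or with common knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

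\begin{document}
\maketitle

\begin{abstract}
We study agents who have perfect recall but need not have a clock, in Epistemic Temporal Logic (ETL) with only next-step temporal operators. For two or more S5 agents, we show that the set of formulas true at the root of every tree with perfect recall is $\Pi^1_1$-complete, although the language has neither common knowledge nor long-range temporal operators. The same holds for ordinary validity on S5 trees if we add a previous-step operator, or if we replace perfect recall by its weak synchronous variant. With common knowledge, validity is $\Pi^1_1$-complete in S5 and, for the local notion of perfect recall, in the standard sub-S5 settings. The S5 results also hold for interpreted systems with a unique initial state. Over finite trees all these sets are $\Pi^0_1$-complete, and so again not recursively axiomatizable. For a single S5 agent, truth at all roots is decidable. Adding ``always'' makes it undecidable over arbitrary trees, and decidable but not primitive recursive over finite ones.
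\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent has perfect recall if the information she once had remains available to her. This assumption is standard in game theory and distributed computing, and it is known to be expensive. Halpern and Vardi~\cite{HV} proved that the logic of knowledge and time for two or more such agents is $\Pi^1_1$-complete if the language has common knowledge, ``next'' and ``until''. Without common knowledge the logic is decidable, with or without a clock and with or without a unique initial state, and it has complete axiomatizations~\cite{vdM94,HMV}. Spaan~\cite{Spaan} showed that ``sometime'' is the only temporal operator needed for the $\Pi^1_1$ bound. These results suggest that perfect recall causes undecidability only together with two operators of unbounded range, one epistemic and one temporal, which span the two directions of a grid. See~\cite{vBP} for a survey from the viewpoint of Epistemic Temporal Logic (ETL).

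Witzel~\cite{Witzel} showed that perfect recall can be \emph{defined} without long-range operators, even when there is no clock. He gave a local frame condition and a next-step formula corresponding to it, and extended the notion to sub-S5 settings. This raises the question whether the next-step language also escapes the Halpern--Vardi lower bound.

\medskip

We show that it does not, and that neither operator of unbounded range is needed. For two or more agents, each of the following sets is $\Pi^1_1$-complete:
\begin{enumerate}[(1)]
\item the next-step formulas true at the root of every S5 tree with perfect recall;
\item the formulas with next-step and previous-step operators valid on these trees;
\item the next-step formulas valid on S5 trees with weak synchronous perfect recall, a variant that \cite{Witzel} takes from \cite{vBGHP};
\item the next-step formulas with common knowledge valid on trees with local perfect recall, in S5 or any standard sub-S5 setting.
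\end{enumerate}
Common knowledge occurs only in (4). Over finite trees, the setting of~\cite{Witzel}, all four sets are $\Pi^0_1$-complete. In particular, no algorithm decides whether a next-step specification for two S5 agents with perfect recall holds at the start of some finite protocol.

The $\Pi^1_1$ results for S5 also hold for interpreted systems with a unique initial state. There, plain validity under perfect recall is decidable even with ``until''~\cite{HV}, so each of (1)--(4) lies one small change away from a decidable problem. By~(2), the axiomatizations of knowledge and past time in~\cite{FMR} have no counterpart for asynchronous perfect recall with a unique initial state.

We also settle the case of one agent. This gives the following classification of satisfiability at the root of an S5 tree with perfect recall.

\begin{center}\small
\begin{tabular}{l|l|l}
 & finite trees & arbitrary trees\\\hline
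one agent, next-step & decidable & decidable\\
one agent, with ``always'' & decidable, not prim.\ rec. & undecidable\\
more agents, either language & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete
\end{tabular}
\end{center}

Some of our ingredients have precedents. Storing data in histories and computing along chains of indistinguishabilities underlies van der Meyden's lower bounds for model checking common knowledge~\cite{vdM98}, and the consensus games of~\cite{BB}. We use the root as a ``spy point'' in the sense of hybrid logic~\cite{BS}, with perfect recall doing the work of a nominal. A unique initial state is known to cause undecidability for agents that do not \emph{learn} (see \cite[Table~1]{HMV}). Dima~\cite{Dima} proved undecidability without common knowledge for synchronous perfect recall with prescribed observable atoms. These last two results use long-range temporal operators.

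\medskip

We fix the framework in Section~\ref{sec:etl} and encode tilings in histories in Section~\ref{sec:tilings}. Results (1)--(3) are proved in Section~\ref{sec:s5}, and (4) in Section~\ref{sec:sub}. Section~\ref{sec:one} treats a single agent, and Section~\ref{sec:concl} collects open questions.

\section{ETL and perfect recall}
\label{sec:etl}

\subsection{Frames and languages}

We fix a finite set of agents and a finite set $E$ of \dfn{events}. A \dfn{protocol} is a nonempty prefix-closed subset of $E^*$. Unlike \cite{Witzel}, we allow infinite protocols and state results for finite ones separately. A \dfn{forest} is a disjoint union of one or more protocols. Its elements are \dfn{histories}, and the copies of the empty history are its \dfn{roots}. We write $xe$ for the extension of $x$ by the event $e$, $x^-$ for the parent of a non-root $x$, and $\preceq$ for the prefix order.

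A \dfn{frame} is a forest with a binary relation $\sim_i$ for each agent $i$. It is \dfn{S5} if these are equivalence relations, whose classes we call \dfn{information sets}. A relation is \dfn{synchronous} if it only relates histories of equal length. An S5 frame is \dfn{anchored} if $r\sim_i r'$ for all agents $i$ and all roots $r,r'$.

Two kinds of frames are of special interest. A \dfn{tree} has a single root, so every S5 tree is anchored. When speaking of trees we assume that $E$ contains two distinct events $0$ and $1$. In a \dfn{run system}, $E$ has one element and every history has a successor. S5 run systems are the interpreted systems of~\cite{HMV}, and the anchored ones are those with a unique initial state.\footnote{Take information sets as local states. Let the environment's state be a constant at the roots, and the history itself elsewhere.}

\dfn{Next-step formulas} are built from countably many atoms using Boolean connectives, $K_i$ and $\after e$. A \dfn{model} is a frame with a valuation. At a history $x$, the formula $K_i\phi$ holds if $\phi$ holds at all $y$ with $x\sim_i y$, and $\after e\phi$ holds if $xe$ exists and satisfies $\phi$. The duals are $L_i$ and $[e]$. We write $\Diamond\phi$ for $\bigvee_{e\in E}\after e\phi$, and $\Box$ for its dual. We consider three further operators:
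\begin{itemize}
\item $Y\phi$ holds at $x$ if $x$ is not a root and $\phi$ holds at $x^-$;
\item $C\phi$ holds at $x$ if $\phi$ holds wherever one can get from $x$ in zero or more steps along the relations $\sim_i$;\footnote{If common knowledge is defined by one or more steps, use $\phi\wedge C\phi$ instead.}
\item $G\phi$ holds at $x$ if $\phi$ holds at all $y\succeq x$. Its dual is $F$.
\end{itemize}
A formula is \dfn{satisfiable} on a class of frames if it holds at some history in some model on a frame of the class. It is \dfn{root satisfiable} if that history can be taken to be a root. We state our theorems for these two problems; the claims about validity and truth at all roots follow by negation.

\begin{lemma}\label{lem:upper}
Consider the trees, forests or run systems satisfying a given first-order condition. On this class, satisfiability and root satisfiability of formulas with $Y$, $C$ and $G$ are in $\Sigma^1_1$. On its finite members they are in $\Sigma^0_1$.
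\end{lemma}
\begin{proof}
View a model as a first-order structure, with symbols also for $\preceq$ and for the reachability relation of $C$. A countable elementary substructure is closed under parents and successors. The two extra symbols keep their meaning in it, since the existence of a path of any fixed length is first-order. So countable models suffice. Given a structure on a subset of $\mathbb N$ and a set for each subformula, it is an arithmetical condition that the structure is a frame of the class and that the sets are the truth sets. Finite models can be enumerated and checked.
\end{proof}

\subsection{Perfect recall}

We use the local condition of \cite[Definition~4.1]{Witzel}, called $\mathsf{PR}^\ell_{\mathsf{hc}}$ there, and the weak synchronous condition of \cite[Definition~3.4]{Witzel}.

\begin{definition}\label{def:pr}
A relation $\sim$ has \dfn{perfect recall (\PR)} if, whenever $xe\sim y$, one of the following holds:
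\begin{enumerate}[(i)]
\item $x\sim y$;
\item $y$ is not a root and $x\sim y^-$;
\item $y$ is not a root and $xe\sim y^-$.
\end{enumerate}
It has \dfn{weak synchronous perfect recall (\wsPR)} if $xe\sim ye'$ implies $x\sim y$. A frame has either property if all its relations do.
\end{definition}

In S5, \PR{} is the usual notion. The \dfn{experience} of a history is the sequence of information sets along it, with consecutive repetitions merged.

\begin{fact}[{\cite[Propositions~3.5 and~4.3]{Witzel}, \cite[Lemma~2.2]{HMV}}]\label{fact:exp}
An equivalence relation on a forest has \PR{} if and only if related histories have the same experience.
\end{fact}

The next lemma does not assume S5.

\begin{lemma}\label{lem:coupling}
Let $\sim$ have \PR, let $x\sim y$, and let $x'\preceq x$. There are pairs $(x_0,y_0),\dots,(x_k,y_k)$ with $x_0=x'$, $(x_k,y_k)=(x,y)$ and $x_j\sim y_j$ for all $j$, such that each pair arises from the next by replacing one or both histories by their parents. In particular, $x'\sim y'$ for some $y'\preceq y$.
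\end{lemma}
\begin{proof}
Start from $(x,y)$ and apply Definition~\ref{def:pr} as long as the first history properly extends $x'$. The sum of the two lengths decreases at each step.
\end{proof}

\begin{remark}
Contrary to \cite[Proposition~3.7]{Witzel}, \wsPR{} does not imply \PR{} on S5 trees: take the protocol $\{\epsilon,0,00\}$ with information sets $\{\epsilon,00\}$ and $\{0\}$. Our result on \wsPR{} holds whether or not \PR{} is also required.
\end{remark}

\section{Encoding tilings in histories}
\label{sec:tilings}

We first give some intuition. A history will spell out a finite row of tiles, and two agents $a$ and $b$ will each observe a word along it. By perfect recall, a history that an agent considers possible shows her the same word. One step for each agent can therefore lead from a row to the row above it.

For high undecidability we must also demand that something happens eventually, and no temporal operator can say this. Instead, we let $b$ consider it possible that she slept through an initial part of the history, while $a$ was watching. That part is finite because histories are. So we can demand that a row has \emph{some finite extension} beginning with a designated tile.

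\subsection{Tiling problems}

An \dfn{instance} consists of a finite set $T$ of tiles, relations $\Hor,\Ver\subseteq T^2$, a tile $t_0$ and a set $T_*\subseteq T$. A \dfn{row} is a nonempty word over $T$ whose consecutive letters are related by $\Hor$. A row $u'$ \dfn{fits on} a row $u$ if they have equal length and each letter of $u$ is $\Ver$-related to the corresponding letter of $u'$. A row $u$ is \dfn{stackable} if there is an infinite sequence of rows $u=u_0,u_1,\dots$, each fitting on the one before. Nonempty factors of stackable rows are stackable. We consider two problems.
\begin{description}
\item[\normalfont\INF:] Are there nonempty words $v_1,v_2,\dots$, each beginning with a tile of $T_*$, such that $w_n=v_n\cdots v_1t_0$ is a stackable row for all $n\ge1$?
\item[\normalfont\FIN:] Is there a nonempty word $v$, beginning with a tile of $T_*$, such that $vt_0$ is a stackable row?
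\end{description}

\begin{fact}\label{fact:tiling}
\INF{} is $\Sigma^1_1$-hard and \FIN{} is $\Sigma^0_1$-hard, even if $\Hor$ is irreflexive.
\end{fact}
\begin{proof}
By K\"onig's lemma, \INF{} asks for a tiling of a quadrant that has $t_0$ in its bottom right corner and infinitely many tiles of $T_*$ on its bottom edge. Harel~\cite{Harel} showed that it is $\Sigma^1_1$-complete whether a quadrant can be tiled with a given tile $t_0$ recurring on a given edge. Such a tiling can be cut so that $t_0$ is in the corner, so we can take $T_*=\{t_0\}$.

For \FIN, modify a Turing machine with a one-way tape so that it idles forever if the original halts, and uses unbounded space otherwise. Use the standard encoding of configurations by rows. Let $t_0$ force the bottom row to be an initial configuration, and let $T_*$ consist of the bottom tile of a wall that the head cannot enter. Then \FIN{} says that the machine runs forever in bounded space.

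To make $\Hor$ irreflexive, give each tile a bit that alternates horizontally and is constant vertically, and use $(t_0,0)$ and $T_*\times\{0,1\}$.
\end{proof}

Until the end of Section~\ref{sec:sub} we fix an instance of one of the two problems, with $\Hor$ irreflexive.

\subsection{Paths and demands}

We define a finite directed graph. Its \dfn{states} are listed below, together with what each agent \dfn{observes} in them. Here $t$ and $t'$ range over $T$, and $\circ$ is a blank observation. The name of a state without its tiles is its \dfn{mode}.
\begin{center}
\begin{tabular}{l|c|c}
state & $a$ observes & $b$ observes\\\hline
$\st{start}$ & $\circ$ & $\circ$\\
$\st{idle}(t)$, $\st{pre}(t)$ & $t$ & $\circ$\\
$\st{base}(t)$, $\st{copy}(t)$, $\st{ext}(t)$ & $t$ & $t$\\
$\st{up}(t,t')$, for $(t,t')\in\Ver$ & $t'$ & $t$
\end{tabular}
\end{center}
Every state has a loop. The other edges go
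\begin{itemize}
\item from $\st{start}$ to all states of mode $\st{idle}$, $\st{base}$, $\st{copy}$ or $\st{up}$;
\item from $\st{start}$ to $\st{pre}(t)$, for $t\in T_*$;
\item from $\st{pre}(t)$ to $\st{ext}(t')$, for $(t,t')\in\Hor$;
\item from a state to another of the same mode, if each tile of the first is $\Hor$-related to the corresponding tile of the second.
\end{itemize}
By a \dfn{path} we mean a finite path in this graph that begins with $\st{start}$. Its mode is that of its last state. Along a path, an agent's blank observations precede all her other ones. The \dfn{$i$-view} of a path is the word of $i$'s observations, with blanks deleted and consecutive repetitions merged. Since $\Hor$ is irreflexive, only loops produce consecutive repetitions of a tile. This gives the following.

\begin{observation}\label{obs:views}
The two views of a path of mode $\st{base}$ or $\st{copy}$ are the same row. For mode $\st{up}$, the $a$-view fits on the $b$-view. For mode $\st{ext}$, the $a$-view is a row $vu$, where $u$ is the $b$-view and $v$ is nonempty and begins with a tile of $T_*$.
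\end{observation}

Some modes make \dfn{demands}, each consisting of an agent and a mode:
\begin{enumerate}[(D1)]
\item $\st{base}$ and $\st{copy}$ demand $(b,\st{up})$;
\item $\st{up}$ demands $(a,\st{copy})$;
\item $\st{base}$ demands $(b,\st{ext})$;
\item $\st{ext}$ demands $(a,\st{base})$ in the case of \INF, and $(a,\st{copy})$ in the case of \FIN.
\end{enumerate}
A set $W$ of paths is \dfn{closed} if, whenever the mode of $\pi\in W$ demands $(i,m)$, some path in $W$ has mode $m$ and the same $i$-view as $\pi$.

\begin{lemma}\label{lem:sound}
If a closed set contains a path of mode $\st{base}$ with view $t_0$, then the instance is positive.
\end{lemma}
\begin{proof}
Suppose the set contains a path of mode $\st{base}$ or $\st{copy}$ with view $u$. By (D1), (D2) and Observation~\ref{obs:views}, it contains one of mode $\st{copy}$ whose view fits on $u$. Iterating shows that $u$ is stackable.

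If the given path has mode $\st{base}$, then (D3) and (D4) yield a path with view $vu$, where $v$ is nonempty and begins with a tile of $T_*$. For \FIN{} this path has mode $\st{copy}$, so $vu$ is stackable, and one application with $u=t_0$ suffices. For \INF{} it has mode $\st{base}$, so we can repeat the step to obtain $v_1,v_2,\dots$.
\end{proof}

\begin{lemma}\label{lem:family}
If the instance is positive, there is a closed set $W$ of paths that use no loops, such that
\begin{enumerate}[(i)]
\item $W$ contains the path $\st{start}\;\st{base}(t_0)$ and is closed under nonempty prefixes;
\item every path in $W$ has the same $a$-view as some path in $W$ with empty $b$-view.
\end{enumerate}
In the case of \FIN, $W$ is finite.
\end{lemma}
\begin{proof}
For \INF, let $R$ be the set of stackable rows and $B$ the set of nonempty factors of the rows $w_n$. Let $P$ be the set of pairs $(v,u)$ of nonempty words such that $vu\in B$ and $v$ begins with a tile of $T_*$. For \FIN, with solution $v$, let $R$ be the set of stackable rows of length at most $|v|+1$, and let $B=\{t_0\}$ and $P=\{(v,t_0)\}$. In both cases $B\subseteq R$, and $vu\in R$ for all $(v,u)\in P$.

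Take all paths without loops
\begin{itemize}
\item of mode $\st{idle}$ or $\st{copy}$, with $a$-view in $R$;
\item of mode $\st{up}$, with both views in $R$;
\item of mode $\st{base}$, with view in $B$;
\item of mode $\st{ext}$, with $a$-view $vu$ and $b$-view $u$ for some $(v,u)\in P$.
\end{itemize}
Let $W$ consist of their nonempty prefixes. Taking prefixes only adds paths of mode $\st{start}$ or $\st{pre}$, which make no demands.

Demands (D1) and (D2) are met because on each row of $R$ there fits a row of $R$. For \FIN, (D3) and (D4) are met by the choice of $P$. For \INF, a factor $u$ of $w_n$ extends to a prefix $vu$ of $w_{n+1}$ with $v$ nonempty, which gives (D3), and (D4) holds by the definition of $P$. Finally, every nonempty $a$-view of a path in $W$ lies in $R$, so the paths of modes $\st{idle}$ and $\st{start}$ give (ii).
\end{proof}

\subsection{Formulas and models}

We use the states as atoms, and let a mode stand for the disjunction of its states. Let $\gamma$ be the next-step formula saying that exactly one state holds and that, for each state $q$,
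\begin{align*}
q&\to\Box\bigvee\{q'\mid\text{there is an edge from $q$ to $q'$}\},\\
q&\to K_i\bigvee\{q'\mid\text{$i$ observes the same in $q$ and $q'$}\}&&\text{for }i\in\{a,b\},\\
q&\to L_i\,m&&\text{if $q$'s mode demands }(i,m).
\end{align*}
Let $s$ be one more atom.

\begin{lemma}\label{lem:models}
If the instance is positive, there is a model on an S5 tree, and one on an anchored S5 run system, each with \PR{} and \wsPR, such that
\begin{enumerate}[(i)]
\item $\gamma$ and $L_aL_b\,s$ hold everywhere;
\item $s$ holds exactly at the roots, and all roots satisfy $\st{start}$;
\item some root satisfies $\Diamond\st{base}(t_0)$;
\item some root has a successor that no agent can distinguish from it.
\end{enumerate}
In the case of \FIN, the tree is finite.
\end{lemma}
\begin{proof}
List the set $W$ of Lemma~\ref{lem:family} as $\pi_0,\pi_1,\dots$, with $\pi_0=\st{start}\;\st{base}(t_0)$ and $\pi_1=\st{start}$. The tree has a history $1^j0^k$ for each $\pi_j$ and each $k<|\pi_j|$. It carries the $k$-th state of $\pi_j$, counting from $0$. The run system has one run for each $\pi_j$, which follows $\pi_j$ and then repeats its last state forever. In both, $s$ holds exactly at the roots.

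For $i\in\{a,b\}$, let $\sigma_i(x)$ be the sequence of $i$'s non-blank observations along $x$, \emph{without} merging repetitions. Put $x\sim_i y$ if $\sigma_i(x)=\sigma_i(y)$. Any further agents get the relation $\sim_a$. Both frames are S5 and anchored, and (ii)--(iv) hold.

Suppose $xe\sim_i y$. If $\sigma_i(xe)$ is empty, then $x\sim_i y$, and also $x\sim_i y^-$ unless $y$ is a root. Otherwise $y$ is not a root, and $i$'s observations at $xe$ and $y$ are non-blank. Deleting them gives $x\sim_i y^-$. This proves both \PR{} and \wsPR.

In $\gamma$, only the demands need checking. By Lemma~\ref{lem:family}(i), each history in the tree has the last state and the views of some $\pi\in W$. A path $\pi_j$ meeting a demand of $\pi$ ends at a history of the tree, which is then a witness. The same works in the run system, except at histories $k>0$ steps beyond the end of a path $\pi$. There we take the history $k$ steps beyond the end of $\pi_j$. The two paths have the same nonempty view, so the same observation is repeated on both runs. The formula $L_aL_b\,s$ follows from Lemma~\ref{lem:family}(ii) in the same way.
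\end{proof}

\section{Two agents in S5}
\label{sec:s5}

\begin{theorem}\label{thm:s5}
Assume at least two agents. On S5 trees, and also on anchored S5 run systems, the following problems are $\Sigma^1_1$-complete:
\begin{enumerate}[(a)]
\item root satisfiability of next-step formulas on frames with \PR;
\item satisfiability of next-step formulas with $Y$ on frames with \PR;
\item satisfiability of next-step formulas on frames with \wsPR, or with both \wsPR{} and \PR.
\end{enumerate}
On finite S5 trees they are $\Sigma^0_1$-complete.
\end{theorem}

For the proof we must make $\gamma$ true everywhere, using a formula that takes only boundedly many steps. We do this by forcing every history to be within two epistemic steps of the root. We cannot say directly that $s$ holds only at roots, since that is itself a global statement. Perfect recall lets us establish what we need by induction along histories. Let
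\[
\theta:=L_aL_b\,s\wedge K_aK_b\Box\neg s .
\]

\begin{lemma}\label{lem:spy}
Consider a model on an anchored S5 frame in which $\sim_a$ and $\sim_b$ have \PR. If $K_bK_a(\theta\wedge\Box\theta)$ holds at a root $r$, then for every history $x$ there is $g$ with $r\sim_b g\sim_a x$. Hence $K_bK_a\phi$ holds at $r$ if and only if $\phi$ holds everywhere.
\end{lemma}
\begin{proof}
We use induction on the length of $x$. If $x$ is a root, take $g=x$. Otherwise the induction hypothesis gives $\theta\wedge\Box\theta$ at all proper prefixes of $x$. So $\theta$ holds at all prefixes of $x$, including $x$ itself. In particular there are $g$ and $y$ such that $x\sim_a g\sim_b y$ and $s$ holds at $y$.

Suppose $y$ is not a root. By symmetry and Lemma~\ref{lem:coupling}, there is $g'\preceq g$ with $g'\sim_b y^-$, and then $x'\preceq x$ with $x'\sim_a g'$. Since $\theta$ holds at $x'$, the formula $\Box\neg s$ holds at $y^-$. This contradicts the choice of $y$. So $y$ is a root, and $r\sim_b y\sim_b g$.
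\end{proof}

Under \wsPR, a next-step formula can even locate a root. Let
\[
\rho_i:=K_i\Box\neg s\wedge\Diamond L_i\,s .
\]

\begin{lemma}\label{lem:ws}
In any model on an anchored S5 frame with \wsPR, the following hold.
\begin{enumerate}[(i)]
\item If $x$ satisfies $K_i\Box\neg s$, $xe\sim_i y$, and $y$ satisfies $s$, then $y$ is a root.
\item If $\rho_i$ holds at a root, then $\sim_i$ has \PR.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), if $y$ were not a root we would have $x\sim_i y^-$, and so $\neg s$ at $y$.

For (ii), let $\rho_i$ hold at the root $r$. By (i), some successor $re$ is $\sim_i$-related to a root, and hence to all roots. Now let $xe'\sim_i y$. If $y$ is not a root, \wsPR{} gives $x\sim_i y^-$. If $y$ is a root, then $xe'\sim_i re$, so \wsPR{} gives $x\sim_i r\sim_i y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:s5}]
The upper bounds follow from Lemma~\ref{lem:upper}. For the lower bounds we use Fact~\ref{fact:tiling}, reducing from \FIN{} for finite trees and from \INF{} otherwise. For (a), let
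\[
\Phi:=\st{start}\wedge L_a\Diamond\st{base}(t_0)\wedge K_bK_a(\theta\wedge\Box\theta\wedge\gamma).
\]
If the instance is positive, $\Phi$ holds at every root of the models of Lemma~\ref{lem:models}.

Conversely, let $\Phi$ hold at a root $r$ of an anchored S5 frame in which $\sim_a$ and $\sim_b$ have \PR. By Lemma~\ref{lem:spy}, $\gamma$ holds everywhere. Since $\st{start}$ is the only state in which $a$ observes $\circ$, it holds throughout $a$'s information set at $r$, and in particular at all roots. So the states along any history form a path. An agent's observation is constant on each of her information sets. By Fact~\ref{fact:exp}, histories related by $\sim_i$ therefore have paths with the same $i$-view. Hence the set of all these paths is closed. By the second conjunct of $\Phi$, it contains a path of mode $\st{base}$ with view $t_0$. By Lemma~\ref{lem:sound}, the instance is positive.

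For (b), use $\Phi\wedge\neg Y\top$. For (c), use
\[
K_a\Box\neg s\wedge\Diamond L_a(s\wedge\rho_a\wedge\rho_b\wedge\Phi).
\]
If the instance is positive, this formula holds at the root given by Lemma~\ref{lem:models}(iv). Conversely, let it hold anywhere in an anchored S5 frame with \wsPR. By Lemma~\ref{lem:ws}(i), $\rho_a\wedge\rho_b\wedge\Phi$ holds at a root. By Lemma~\ref{lem:ws}(ii), $\sim_a$ and $\sim_b$ have \PR. So the argument for (a) applies.
\end{proof}

All formulas in this proof have modal depth at most eight.

\begin{remark}
Among anchored S5 run systems, the class with both \wsPR{} and \PR{} lies between the synchronous systems with \PR{} and all systems with \PR. Satisfiability is decidable on these two outer classes, even with ``until'' (\cite{HV}; see \cite[Table~1]{HMV}). By (c), it is $\Sigma^1_1$-complete on the class in between.
\end{remark}

\begin{remark}
The absence of a clock is essential for (a) on trees. If all relations are synchronous, the truth at the root of a next-step formula of depth $d$ depends only on the finitely many histories of length at most $d$, so root satisfiability is decidable. On run systems, one agent without a clock suffices for (a) and (b). Deleting the run for $\pi_1$ in Lemma~\ref{lem:models} makes $\sim_a$ synchronous and preserves everything except~(iv).
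\end{remark}

\section{Common knowledge in S5 and sub-S5 settings}
\label{sec:sub}

Lemma~\ref{lem:spy} relies on symmetry and on a distinguished initial state. With common knowledge we need neither, and \PR{} alone suffices.

\begin{theorem}\label{thm:ck}
Assume at least two agents. Consider the trees, the forests or the run systems whose relations have \PR{} and any fixed selection, possibly empty, of reflexivity, seriality, symmetry, transitivity and Euclideanness. On each of these classes, and on anchored S5 run systems with \PR, satisfiability of next-step formulas with $C$ is $\Sigma^1_1$-complete. On the corresponding classes of finite trees it is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}. For the lower bounds, add to the graph a state $\st{floor}$, in which both agents observe a new symbol. It makes no demands, has a single edge to $\st{start}$, and has no incoming edge, not even a loop. Define $\gamma'$ from the new graph as $\gamma$ was defined from the old one. Paths still begin with $\st{start}$. Let
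\[
\Psi:=\st{floor}\wedge C\gamma'\wedge\Diamond\bigl(C\gamma'\wedge\Diamond(\st{base}(t_0)\wedge C\gamma')\bigr).
\]

Suppose the instance is positive. In either model of Lemma~\ref{lem:models}, give each root a new parent in state $\st{floor}$, and let the new roots form one information set for every agent. This puts the same information set in front of every experience, so by Fact~\ref{fact:exp} we still have an anchored S5 frame with \PR. The formula $\gamma'$ holds everywhere, and $\Psi$ holds at the parent of the root given by Lemma~\ref{lem:models}(iii). Each class in the theorem contains one of these two frames, where for finite trees we use \FIN.

Conversely, let $\Psi$ hold at a history $z$ in any frame with \PR. Let $z'$ and $z''$ be the child and grandchild of $z$ that witness the diamonds. Let $X$ be the set of histories reachable from $z$, $z'$ or $z''$ in zero or more steps along $\sim_a$ and $\sim_b$. Then $\gamma'$ holds throughout $X$.

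Call $x$ \dfn{grounded} if it has a proper prefix $x_0$ in state $\st{floor}$ such that all histories from $x_0$ to $x$, inclusive, lie in $X$. By $\gamma'$, the states after $x_0$ up to $x$ then form a path $\pi(x)$. Since $\st{floor}$ does not occur on paths, $x_0$ is unique. The history $z''$ is grounded, and $\pi(z'')=\st{start}\;\st{base}(t_0)$.

We claim that if $x$ is grounded and $x\sim_i y$, with $i\in\{a,b\}$, then $y$ is grounded and $\pi(y)$ has the same $i$-view as $\pi(x)$. Apply Lemma~\ref{lem:coupling} with $x'=x_0$. Each $x_j$ lies in $X$, so each $y_j$ lies in $X$ too, and by $\gamma'$ agent $i$ observes the same at $x_j$ and $y_j$. In particular, $y_0$ is in state $\st{floor}$ and $y$ is not. The $y_j$ run in order through all histories from $y_0$ to $y$, possibly with repetitions, so $y$ is grounded. The $x_j$ do the same from $x_0$ to $x$. Hence the two sequences of observations agree after merging repetitions, which proves the claim.

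By the claim and the demands in $\gamma'$, the set $\{\pi(x)\mid x\text{ is grounded}\}$ is closed. By Lemma~\ref{lem:sound}, the instance is positive.
\end{proof}

For S5 run systems, this says that the $\Pi^1_1$ theorem of~\cite{HV} for asynchronous perfect recall remains true when ``next'' is the only temporal operator, with or without a unique initial state.

\section{A single agent}
\label{sec:one}

We return to root satisfiability on trees and show that the second agent is needed. We also determine what happens if a single agent's language is extended by~$G$. Agent indices are omitted.

\begin{theorem}\label{thm:one}
For one agent, root satisfiability on S5 trees with \PR{} is
\begin{enumerate}[(a)]
\item decidable for next-step formulas, both on finite and on arbitrary trees;
\item decidable, but not primitive recursive, for next-step formulas with $G$ on finite trees;
\item undecidable for next-step formulas with $G$ on arbitrary trees.
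\end{enumerate}
The lower bounds also hold for synchronous trees.
\end{theorem}

\subsection{Decision procedures}

In this subsection all models are on anchored S5 frames with \PR, and $\phi$ is a fixed formula, possibly with $G$. The \dfn{type} of a history is the set of subformulas of $\phi$ true there. Its \dfn{level} is the length of its experience. Levels are constant on information sets, and they grow by zero or one with each event. The \dfn{height} of a model is the supremum of its levels.

\begin{lemma}\label{lem:merge}
Let $\phi$ have $m$ subformulas of the form $K\psi$. In a model of height at most $k$, the relation can be enlarged, without changing any type, to give a model of height at most $k$ with at most $k2^{mk}$ information sets.
\end{lemma}
\begin{proof}
Along a history $x$, record at each prefix which of the $m$ formulas hold, and merge consecutive repetitions. Call the resulting word $\kappa(x)$. Its length is at most $k$. Put $x\approx y$ if $\kappa(x)=\kappa(y)$. By Fact~\ref{fact:exp}, $\approx$ contains $\sim$. The $\approx$-experience of $x$ corresponds to the sequence of nonempty prefixes of $\kappa(x)$. So $\approx$ has \PR{} and meets both bounds.

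That types are preserved follows by induction on subformulas, where only $K\psi$ needs an argument. If $K\psi$ held at $x$ and $x\approx y$, then $K\psi$ held at $y$, and so did $\psi$. If $K\psi$ failed at $x$, the old counterexample is still accessible.
\end{proof}

A tree model with a bounded number of information sets is given by boundedly many subsets of $E^*$. In the monadic second-order (MSO) theory of $E^*$ we can then express \PR, a bound on the height, finiteness, and the truth of each subformula of $\phi$. This theory is decidable~\cite{Rabin}.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Let $\phi$ have temporal depth $d$. Deleting all histories of level greater than $d+1$ from an S5 tree with \PR{} leaves such a tree. By induction on formulas, a subformula of temporal depth $j$ keeps its truth value at all histories of level at most $d+1-j$. So it suffices to look for models of height at most $d+1$. By Lemma~\ref{lem:merge}, their existence is expressed by an MSO sentence.
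\end{proof}

With $G$, we have no such bound on the height in advance. We use a saturation argument of the kind familiar from well-structured transition systems~\cite{FS}. The \dfn{vector} of a finite model counts, for each type, the roots of that type. For $k\ge1$, let $V_k$ be the set of vectors of finite models of height at most $k$. Here models with several roots are allowed. Clearly $V_k\subseteq V_{k+1}$.

\begin{lemma}\label{lem:vectors}
\leavevmode
\begin{enumerate}[(i)]
\item Given $\phi$ and $k$, one can decide membership in $V_k$, and whether $V_k=V_{k+1}$.
\item There is $k$ with $V_k=V_{k+1}$.
\item If $V_k=V_{k+1}$, then $V_{k+1}=V_{k+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Represent a finite forest inside $E^*$ by placing its $j$-th root at $1^j0$, and label the node $1^j$ with the type of that root. By Lemma~\ref{lem:merge}, we may bound the number of information sets. The labelled finite trees that represent models of height at most $k$ are then MSO-definable, and hence recognized by a computable tree automaton~\cite{TW}. So the words of types along $1^*$ form an effectively regular language. Counting letters in these words gives $V_k$, which is therefore effectively semilinear~\cite{Parikh}. Membership and equality are decidable for semilinear sets~\cite{GS}.

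(ii) Write $v\sqsubseteq v'$ if $v\le v'$ componentwise and the two vectors have the same zero entries. By Dickson's lemma this is a well-quasi-order. Each $V_k$ is upward closed under $\sqsubseteq$. Indeed, we may duplicate any tree of a model and put each copied history into the information set of its original, which preserves \PR, levels and types. An increasing chain of upward closed sets in a well-quasi-order is eventually constant.

(iii) Take a finite model of height at most $k+2$. Its histories of level $1$ form one information set $U$. For each information set $I$ of level $2$, let $M_I$ consist of the histories with a prefix in $I$. These sets partition the complement of $U$. Each is closed under successors and, by Fact~\ref{fact:exp}, under $\sim$. Taken by itself, $M_I$ is a model of height at most $k+1$ with unchanged types. Its roots are the minimal elements of $I$, and their parents lie in $U$.

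By assumption, there is a finite model of height at most $k$ with the same vector as $M_I$. Put it in place of $M_I$, matching roots of equal type, and do so for every $I$, keeping the replacements disjoint. Each experience outside $U$ now consists of $U$ followed by an experience in a replacement. So the result has \PR{} and height at most $k+1$.

Types in $U$ are unchanged, by induction on subformulas. For the case of $G$, note that $G\psi$ holds at $x\in U$ exactly if $\psi$ holds at all extensions of $x$ in $U$ and $G\psi$ holds at all the attached roots that extend $x$. Hence the vector is unchanged.
\end{proof}

This gives decidability in Theorem~\ref{thm:one}(b). We search for $k$ with $V_k=V_{k+1}$. Then $V_k$ contains the vectors of all finite models, and we check whether it contains the unit vector of some type containing $\phi$.

\subsection{Lower bounds}

In a tree, each history has at most one successor per event. A formula true at the root can therefore limit the \emph{number} of histories in an information set, and we use these numbers as counters.

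A \dfn{counter machine} has finitely many control states, among them an initial and a target state, and counters $1,\dots,m$. Each of its finitely many transitions leads from one state to another and increments, decrements or zero-tests one counter. A decrement is enabled if the counter is positive, a zero test if it is zero, and an increment always. A \dfn{lossy run} is a sequence $\delta_0,\delta_1,\dots$ of consecutive transitions from the initial state, together with vectors $v_0=0,v_1,\dots$ in $\mathbb N^m$. Each $\delta_n$ must be enabled at $v_n$, and $v_{n+1}$ must be componentwise at most the result of applying $\delta_n$ to $v_n$.

\begin{fact}\label{fact:lossy}
The problem whether some finite lossy run enters the target state is not primitive recursive~\cite{SchAck}. The problem whether some lossy run enters it infinitely often is undecidable~\cite{Mayr,SchCheat}.
\end{fact}

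\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]
We use atoms $\ell$, $p$, $c_1,\dots,c_m$, and one atom for each transition. Let $\mathit{inc}_j$, $\mathit{dec}_j$ and $\mathit{zero}_j$ be the disjunctions of the transitions that perform these operations on counter $j$. Let $\mathit{init}$, $\mathit{goal}$ and $\mathit{next}_\delta$ be the disjunctions of those that leave the initial state, enter the target state, and start where $\delta$ ends, respectively. Let $\chi$ say that exactly one of $\ell,c_1,\dots,c_m$ holds, that exactly one transition holds, that no event other than $0$ and $1$ can occur, and that, for all $j$ and $\delta$,
\begin{gather}
p\to Kp\wedge\Box\neg p,\qquad \neg p\to K\neg p\wedge\Box p,\label{eq:tick}\\
\ell\wedge\delta\to[0](\ell\wedge\mathit{next}_\delta),\qquad c_j\to[0]c_j,\label{eq:zero}\\
\after1\top\to\ell\wedge\textstyle\bigvee_{j'}(\mathit{inc}_{j'}\wedge\after1c_{j'}),\label{eq:one}\\
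\ell\wedge\mathit{dec}_j\to L(c_j\wedge[0]\bot),\qquad \ell\wedge\mathit{zero}_j\to K\neg c_j.\label{eq:test}
\end{gather}

Suppose $\ell\wedge\mathit{init}\wedge G\chi$ holds at the root of an S5 tree with \PR. By \eqref{eq:zero} and \eqref{eq:one}, $\ell$ holds exactly at the histories of the form $0^n$, and these carry consecutive transitions $\delta_n$. By \eqref{eq:tick}, no history is related to its parent. This excludes cases (i) and (iii) of Definition~\ref{def:pr}. So the tree is synchronous, and related non-roots have related parents.

Let $I_n$ be the information set of $0^n$, which is finite. Let $v_n(j)$ be the number of histories in $I_n$ that satisfy $c_j$. Then $v_0=0$, and $\delta_n$ is enabled at $v_n$ by \eqref{eq:test}. A $c_j$-history in $I_{n+1}$ has its parent in $I_n$. So it is either $y0$ for a $c_j$-history $y\in I_n$, or it is $0^n1$ and $\delta_n$ increments $j$. If $\delta_n$ decrements $j$, then by \eqref{eq:test} at least one such $y$ has no $0$-successor. Hence we have a lossy run.

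Conversely, given a nonempty lossy run, we build a synchronous tree. For each transition $\delta_n$ of the run, the histories of length $n$ form one information set. They all satisfy $\delta_n$, and they satisfy $p$ exactly if $n$ is even. They are $0^n$, which satisfies $\ell$, and $v_n(j)$ histories satisfying $c_j$, for each $j$. If the run continues, we give a $0$-successor to $0^n$ and to $\min(v_n(j),v_{n+1}(j))$ of the $c_j$-histories. If $v_{n+1}(j)>v_n(j)$, then $\delta_n$ increments $j$, and we add the $c_j$-history $0^n1$. This tree has \PR, its root satisfies $\ell\wedge\mathit{init}\wedge G\chi$, and it is finite if the run is.

Adding the conjunct $F(\ell\wedge\mathit{goal})$ reduces the first problem of Fact~\ref{fact:lossy} to root satisfiability on finite trees. Adding $G(\ell\to\after0F(\ell\wedge\mathit{goal}))$ instead reduces the second to root satisfiability on arbitrary trees.
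\end{proof}

\section{Conclusions}
\label{sec:concl}

Restricting ETL to next-step operators does not make it local if the agents have no clock. An information set can then stretch over any span of time, and perfect recall ties together whole histories. We used this to express eventualities without ``until'', and global constraints without common knowledge. For two S5 agents, being able to identify the root is enough to reach the full Halpern--Vardi bound. It does not matter whether the root is identified by evaluating formulas there, by a previous-step operator, or by the exception that \wsPR{} makes for it.

The results also call for care in transferring decidability from interpreted systems to ETL. The classical theorems concern truth at all points, in systems with unrestricted branching. For truth at the root of an event tree, even one agent gives an undecidable logic once ``always'' is available.

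\medskip

Outside S5, we only treated languages with common knowledge, and only the local notion of perfect recall. Since Lemma~\ref{lem:spy} uses symmetry, our proof does not determine the complexity of root satisfiability for two KD45 agents. We have also left open the exact complexity of the decidable cases in Theorem~\ref{thm:one}.

\end{document}
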